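# Near-Optimal Deterministic Zeroth-Order Optimization with Many Smooth Convex Black-Box Constraints in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A value of the Lagrangian is often counted as one zeroth-order query, although computing it requires evaluating the objective and all $d_y$ constraints. We charge these evaluations separately and ask how many are needed. The functions are convex on $\mathbb R^{d_x}$, the $j$th one is $L_j$-smooth, and values are exact. The error is the primal gap of the Lagrangian over a compact convex multiplier set $\mathcal Y$. For accuracy $\epsilon$ and a domain of diameter $D$, let $K=D\epsilon^{-1/2}\max_{y\in\mathcal Y}\sum_j\sqrt{y_jL_j}$, where the objective has weight one.

We give a deterministic algorithm that uses $\tilde{\mathcal O}((d_x+d_y)(d_y+K))$ evaluations. We prove that every deterministic algorithm needs $\Omega(d_x(d_y+K))$ evaluations when the domain is a ball, $\mathcal Y$ is down-closed, and $d_x$ exceeds an explicit polynomial threshold. For a smooth Lagrangian with multipliers in a Euclidean ball, the deterministic complexity in high dimension is therefore $\tilde\Theta(d_x(d_y+d_y^{3/4}\epsilon^{-1/2}))$. In the same count, coordinate extra-gradient guarantees $\mathcal O(d_xd_y\epsilon^{-1})$ and accelerated constrained methods give $\mathcal O(d_xd_y\epsilon^{-1/2})$. For randomized algorithms, we prove the corresponding lower bound only for the number of individual gradients.

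## 1 Introduction

We study the convex program

$$
\min_{x\in\mathcal X}\ \phi_0(x)\quad\text{s.t.}\quad \phi_j(x)\le 0,\quad j=1,\dots,d_y, \tag{1}
$$

where $\mathcal X\subset\mathbb R^{d_x}$ is a known compact convex set and each smooth convex function $\phi_j$ is available only through its values.

Zhou, Jin, Gao, Wang and Song [1] apply the extra-gradient method to the Lagrangian of (1), with multipliers confined to a compact set $\mathcal Y$. Their coordinate method, ZOCEG, is deterministic and uses $\mathcal O((d_x+d_y)\epsilon^{-1})$ Lagrangian values. When the constraints come from separate simulations, however, each Lagrangian value at a new point requires $d_y+1$ runs. Nguyen and Balasubramanian [2], the main baseline in [1], count individual runs and obtain $\mathcal O(d_xd_y\epsilon^{-2})$. In this count the guarantee of ZOCEG is $\mathcal O(d_xd_y\epsilon^{-1})$. We ask how far this product can be reduced, and how the answer depends on $\mathcal Y$.

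First-order methods give part of the answer, since a gradient can be estimated from $d_x+1$ values. The method ACGD of Zhang and Lan [3], which extends Nesterov's minimax scheme [4], takes $\mathcal O(\epsilon^{-1/2})$ iterations. It differentiates every constraint in every iteration. For the maximum of $d_y$ smooth Lipschitz functions, Carmon, Jambulapati, Jin and Sidford give randomized methods with $\tilde{\mathcal O}(d_y\epsilon^{-2/3}+d_y^{1/2}\epsilon^{-1})$ and $\tilde{\mathcal O}(d_y\epsilon^{-1/3}+\epsilon^{-2})$ oracle calls [5, 6]. For an average of $d_y$ smooth functions, whose weights are known, the randomized first-order complexity is $\tilde\Theta(d_y+\sqrt{d_y/\epsilon})$, while deterministic methods need $\Omega(d_y\epsilon^{-1/2})$ calls [7].

Lower bounds for exact function values are recent. Kerger [8] and Zhang et al. [9] treat a nonsmooth convex function. For one smooth convex function, Wu et al. [10] treat deterministic algorithms with bounded queries. Dorn et al. [11] prove $\Omega(d_x\min\{d_x,\epsilon^{-1/2}\})$ for randomized algorithms, and they also study saddle functions. These works do not charge constraints separately.

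Our algorithm exploits the fact that a value is $d_x$ times cheaper than a gradient estimate. It stores one linear model per function and uses values to decide which model to replace. Each model has an error allowance, which is adjusted by a logarithmic barrier. Every replacement triggered by a failed test decreases a potential by a constant, whatever the multiplier or slope of that constraint. Table 1 compares the resulting bounds with earlier ones. Our contributions are the following.

- We design the deterministic zeroth-order lazy level method (ZOLL). For convex, globally smooth functions, it uses $\mathcal O(d_y\log^2K+K\sqrt{\log K})$ individual gradient estimates and $\mathcal O(d_x+d_y)$ times that many values, with $K$ defined in (4) (Theorem 1).
- We prove that deterministic algorithms need $\Omega(d_x(d_y+K))$ values, even if they may query anywhere in $\mathbb R^{d_x}$. This holds on a ball, for every down-closed $\mathcal Y$, in sufficiently high dimension (Theorem 2). If the Lagrangian is smooth and $\mathcal Y$ is the nonnegative part of an $\ell_p$ ball, the optimal coefficient of $d_x\epsilon^{-1/2}$ is $d_y^{1-1/(2p)}$ up to logarithms (Corollary 1).
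- For the same sets, randomized algorithms need $\Omega(d_y+K)$ individual gradients when $d_x$ is large compared with their total number of queries (Theorem 3). Their complexity in values alone is not determined here.

**Table 1.** Evaluations of individual functions when $d_y\le d_x$.

| Algorithm | Setting | Evaluations |
|---|---|---|
| SZO-ConEX [2] | randomized | $\mathcal O(d_xd_y\epsilon^{-2})$ |
| ZOCEG [1] | deterministic | $\mathcal O(d_xd_y\epsilon^{-1})$ |
| ACGD [3] | deterministic | $\mathcal O(d_xd_y\epsilon^{-1/2})$ |
| Ball acceleration [6] | randomized, finite maximum | $\tilde{\mathcal O}(d_x(d_y\epsilon^{-1/3}+\epsilon^{-2}))$ |
| ZOLL | deterministic, $p=2$ | $\tilde{\mathcal O}(d_x(d_y+d_y^{3/4}\epsilon^{-1/2}))$ |
| ZOLL | deterministic, $p=1$ or finite maximum | $\tilde{\mathcal O}(d_x(d_y+d_y^{1/2}\epsilon^{-1/2}))$ |
| Lower bound | deterministic, high dimension | $\Omega(d_x(d_y+d_y^{1-1/(2p)}\epsilon^{-1/2}))$ |

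*Note:* First-order bounds are converted by charging $d_x$ values per gradient. Smoothness, Lipschitz and diameter constants are suppressed.

Section 2 fixes the model. Section 3 presents and analyzes ZOLL, and Section 4 proves the lower bounds. Section 5 lists open questions.

## 2 Preliminaries

*Notations.* Norms are Euclidean unless marked otherwise, and inequalities between vectors are componentwise. The symbols $\tilde{\mathcal O}$ and $\tilde\Theta$ hide logarithmic factors. For a differentiable function $g$, let

$$V_g(x',x)=g(x')-g(x)-\langle\nabla g(x),x'-x\rangle .$$

We call $g$ $\lambda$-smooth if $\nabla g$ is $\lambda$-Lipschitz on $\mathbb R^{d_x}$. For convex $g$, this is equivalent to each of the following inequalities holding for all $x,x'$ [4, Theorem 2.1.5]:

$$
V_g(x',x)\le\tfrac{\lambda}{2}\|x'-x\|^2,\qquad \|\nabla g(x')-\nabla g(x)\|^2\le2\lambda V_g(x',x). \tag{2}
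$$

### 2.1 Problem Formulation and Assumptions

A *query* is a pair $(j,x)$ with $0\le j\le d_y$ and $x\in\mathbb R^{d_x}$. Its answer is the exact number $\phi_j(x)$. An algorithm knows the sets and constants below and must output a point of $\mathcal X$. Computation with known data is free.

**Assumption 1.** Each $\phi_j$, $0\le j\le d_y$, is convex and $L_j$-smooth on $\mathbb R^{d_x}$, with $L_j>0$.

**Assumption 2.** The set $\mathcal X$ is compact and convex with diameter $D>0$. The set $\mathcal Y\subset\mathbb R_+^{d_y}$, $d_y\ge1$, is compact and convex, and $\bar y_j:=\max_{y\in\mathcal Y}y_j>0$ for all $j$.

No bound on the gradients is assumed. Unlike [1], we require smoothness outside $\mathcal X$ as well.

Put $y_0=\bar y_0=1$, and let sums over $j$ start at $0$ unless stated otherwise. Define

$$
f(x,y)=\sum_jy_j\phi_j(x),\qquad h(s)=\max_{y\in\mathcal Y}\sum_jy_js_j,\qquad P(x)=h(\phi(x))=\max_{y\in\mathcal Y}f(x,y),
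$$

where $\phi=(\phi_0,\dots,\phi_{d_y})$. The function $h$ is nondecreasing, subadditive and positively homogeneous. Let $x^*$ minimize $P$ over $\mathcal X$, and let $P^*=P(x^*)$. We seek an *$\epsilon$-solution*, meaning a point $x\in\mathcal X$ with

$$P(x)-P^*\le\epsilon. \tag{3}$$

This criterion gives guarantees of the form proved in [1]. Suppose that (1) has optimal value $\phi_0^*$ and Lagrange multiplier $y^*$. Suppose also that $\mathcal Y$ contains $0$ and all points $y^*+u$ with $u\ge0$ and $\|u\|\le R$. Since $f(x,y^*)\ge\phi_0^*$ on $\mathcal X$, we have $P^*=\phi_0^*$. Testing (3) with $y=0$ and $y=y^*+u$ gives

$$\phi_0(x)-\phi_0^*\le\epsilon,\qquad \big\|([\phi_j(x)]_+)_{j\ge1}\big\|\le\epsilon/R .$$

The complexity will be expressed through

$$
\Gamma=\max_{y\in\mathcal Y}\sum_j\sqrt{y_jL_j},\qquad K=\frac{\Gamma D}{\sqrt\epsilon}. \tag{4}
$$

Let $\hat y$ attain this maximum, and put $q_j=\sqrt{\hat y_jL_j}/\Gamma$. The following lemma is proved in Appendix A.

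**Lemma 1.** Every $q_j$ is positive, $\sum_jq_j=1$, and $h\big((L_j/q_j)_j\big)\le\Gamma^2$.

### 2.2 Zeroth-Order Gradient Estimators

We use the coordinate estimator of [1] to form the affine model

$$
\mathrm{Lin}_r(g,v)(x)=g(v)+\sum_{i=1}^{d_x}\frac{g(v+re_i)-g(v)}{r}\,\langle e_i,x-v\rangle .
$$

One such *linearization* costs $d_x+1$ values. Its $i$th slope has error $V_g(v+re_i,v)/r$. Hence, for convex $\lambda$-smooth $g$,

$$
\|\nabla\mathrm{Lin}_r(g,v)-\nabla g(v)\|\le\tfrac12\lambda r\sqrt{d_x}. \tag{5}
$$

## 3 Zeroth-Order Lazy Level Method

### 3.1 Algorithm Design

The method combines several known devices:

- The outer search comes from level methods [12, 13].
- Acceleration uses the contracted functions of Doikov and Nesterov [14], on several time scales as in gradient sliding [15].
- The replacement of a single model resembles a dual coordinate step [16].
- A barrier was used to decide which component to query by Dong et al. [17], for decomposable nonsmooth problems.

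The main subroutine, $\mathrm{Level}(z,\theta,\delta)$, receives a point $z\in\mathcal X$, a level $\theta$, and a tolerance $0<\delta\le\Gamma^2D^2/4$. Its parameters are

$$
\begin{gathered}
Q=\frac{\Gamma^2D^2}{\delta},\qquad \Lambda=1+\log(3Q),\qquad N=\big\lceil\sqrt{Q/\Lambda}\,\big\rceil,\qquad \rho^2=\frac{D^2N}{32Q},\qquad r=\frac{\rho^2}{D\sqrt{d_x}},\\
\lambda_j=\frac{L_j}{q_jN},\qquad \tau_j=16\lambda_j\rho^2,\qquad \bar\sigma_j=L_jD^2+3\tau_j,\\
M=d_y+1+2N,\qquad E=\frac{32Q}{N}+2M\Lambda .
\end{gathered}
$$

We have $Q\ge4$, $N\le Q$ and $\tau_j=L_jD^2/(2q_jQ)$. Together with Lemma 1, this gives

$$
\rho\le D,\qquad 2h(\tau)\le\delta,\qquad 1+\log(\bar\sigma_j/\tau_j)\le\Lambda . \tag{6}
$$

The subroutine produces points $x_1,\dots,x_N\in\mathcal X$ and their averages

$$\bar x_t=\frac{Nz+x_1+\dots+x_t}{N+t},\qquad 0\le t\le N.$$

For each $j$, split $\{1,\dots,N\}$ into consecutive *blocks* of length $\lfloor1/q_j\rfloor$, the last one possibly shorter. The total number of blocks is at most $\sum_j(1+2q_jN)=M$. During a block $\{a+1,\dots,b\}$, the function $\phi_j$ is represented by

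$$
\psi_j(x)=\phi_j(\bar x_a)+\frac{\phi_j(\bar x_a+\alpha(x-\bar x_a))-\phi_j(\bar x_a)}{\alpha},\qquad \alpha=\frac{b-a}{N+b}. \tag{7}
$$

Once $\phi_j(\bar x_a)$ is stored, a value of $\psi_j$ costs one query.

The state consists of a point $x$, affine models $\ell_j$ of $\psi_j$, and allowances $\sigma_j\in[\tau_j,\bar\sigma_j]$. The models define the known compact convex set

$$
\mathcal C=\{(x',\sigma'):\ x'\in\mathcal X,\ \ \tau\le\sigma'\le\bar\sigma,\ \ h(\ell(x')+\sigma')\le\theta\}.
$$

**Algorithm 1: $\mathrm{Level}(z,\theta,\delta)$**

Set $x\leftarrow z$. For $t=1,\dots,N$, do the following.

1. *Reset.* For each $j$ with a block starting at $t$, form $\psi_j$ and set $\ell_j\leftarrow\mathrm{Lin}_r(\psi_j,x)$ and $\sigma_j\leftarrow\bar\sigma_j$.
2. *Projection.* If $\mathcal C$ is empty, return FAIL. Otherwise set
$$(x,\sigma)\leftarrow\operatorname*{argmin}_{(x',\sigma')\in\mathcal C}\ \frac{\|x'-x\|^2}{2\rho^2}+\sum_j\Big(\frac{\sigma_j'}{\sigma_j}-\log\sigma_j'\Big).$$
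3. *Test.* Evaluate every $\psi_j(x)$. If $\psi_j(x)\le\ell_j(x)+\sigma_j$ for all $j$, set $x_t=x$ and continue with the next $t$.
4. *Exchange.* Otherwise take the first $j$ that fails the test, compute $\ell'=\mathrm{Lin}_r(\psi_j,x)$, and set
$$x\leftarrow x-\frac{\rho^2}{\sigma_j}(\nabla\ell'-\nabla\ell_j),\qquad \ell_j\leftarrow\ell'.$$
If this call has made more than $E$ exchanges, return FAIL. Otherwise go to step 2.

Return $\bar x_N$.

**Algorithm 2: ZOLL**

1. Linearize every $\phi_j$ at one point of $\mathcal X$ with radius $D/(2\sqrt{d_x})$, obtaining $\ell^0$. Let $z$ minimize $h(\ell^0(x))$ over $\mathcal X$. Set $W\leftarrow\Gamma^2D^2$ and $\underline P\leftarrow h(\ell^0(z))-W/4$.
2. While $W>\epsilon$, call $\mathrm{Level}(z,\underline P+W/2,W/4)$. If it returns a point, replace $z$ by that point. If it fails, set $\underline P\leftarrow\underline P+W/4$. In both cases, set $W\leftarrow3W/4$.
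3. Output $z$.

### 3.2 Finite-Sample Analysis

**Theorem 1.** Let Assumptions 1 and 2 hold, and let $K\ge2$. Then ZOLL returns an $\epsilon$-solution. The number of its linearizations and tests is

$$\mathcal O\big(d_y\log^2K+K\sqrt{\log K}\big).$$

Its total number of queries is therefore

$$\mathcal O\Big((d_x+d_y)\big(d_y\log^2K+K\sqrt{\log K}\big)\Big).$$

The implied constants are universal.

**Proof of Theorem 1.** We first record the properties of the contracted functions, which are proved in Appendix A.

**Lemma 2.** The function (7) is convex and $\min\{L_j,\lambda_j\}$-smooth. On $\mathcal X$ it satisfies $\phi_j-L_jD^2/2\le\psi_j\le\phi_j$. Moreover,

$$\sum_{t=a+1}^{b}\psi_j(x_t)\ge(N+b)\phi_j(\bar x_b)-(N+a)\phi_j(\bar x_a).$$

The next two lemmas describe the two outcomes of the subroutine.

**Lemma 3.** If Algorithm 1 returns a point, then $P(\bar x_N)\le(P(z)+\theta)/2$.

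**Proof of Lemma 3.** Let $\psi^t$ be the vector of functions (7) in use at step $t$. The test was passed at a point of $\mathcal C$, so $h(\psi^t(x_t))\le\theta$. Summing the last inequality of Lemma 2 over the blocks of each $j$ gives

$$2N\phi(\bar x_N)\le N\phi(z)+\sum_{t=1}^N\psi^t(x_t).$$

Applying $h$ proves the claim. ∎

**Lemma 4.** If $P^*\le\theta-\delta$, then Algorithm 1 does not fail.

**Proof of Lemma 4.** Every linearization is taken at a point $v\in\mathcal X$. By (5), its slope differs from $\nabla\psi_j(v)$ by at most $\lambda_j\rho^2/D\le\lambda_j\rho$. On $\mathcal X$, the model therefore differs from the exact tangent by at most $\lambda_j\rho^2=\tau_j/16$. By Lemma 2 and (2), the value of the exact tangent at $x^*$ lies between $\phi_j(x^*)-L_jD^2$ and $\phi_j(x^*)$. Hence the numbers

$$\sigma_j^*:=\phi_j(x^*)+2\tau_j-\ell_j(x^*),$$

which change with the models, always lie in $[\tau_j,\bar\sigma_j]$. By (6),

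$$h(\ell(x^*)+\sigma^*)\le P^*+2h(\tau)\le\theta .$$

Thus $(x^*,\sigma^*)\in\mathcal C$, and $\mathcal C$ is never empty.

To count the exchanges, consider the potential

$$
\Phi=\frac{\|x-x^*\|^2}{2\rho^2}+\sum_j\Big(\frac{\sigma_j^*}{\sigma_j}+\log\frac{\sigma_j}{\tau_j}\Big).
$$

We regard the $j$th summand as zero before the first reset of $j$. All summands are nonnegative, and initially $\Phi\le D^2/(2\rho^2)=16Q/N$.

*A reset increases $\Phi$ by at most $\Lambda$.* It changes only the $j$th summand, whose new value is at most $1+\log(\bar\sigma_j/\tau_j)\le\Lambda$.

*A projection does not increase $\Phi$.* Let $\omega(x,\sigma)=\|x\|^2/(2\rho^2)-\sum_j\log\sigma_j$. Write $u=(x,\sigma)$ and $u^*=(x^*,\sigma^*)$. Then $\Phi$ equals $V_\omega(u^*,u)$ plus a term that the projection leaves unchanged. The new state $u^+$ minimizes $V_\omega(\cdot,u)$ over $\mathcal C$. Its optimality condition gives

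$$
V_\omega(u^*,u)-V_\omega(u^*,u^+)=V_\omega(u^+,u)+\langle\nabla\omega(u^+)-\nabla\omega(u),u^*-u^+\rangle\ge0 .
$$

*An exchange decreases $\Phi$ by at least $1/2$.* Let $x\in\mathcal X$ be the tested point, and put

$$e=\psi_j(x)-\ell_j(x)>\sigma_j\ge16\lambda_j\rho^2,\qquad g=\nabla\ell'-\nabla\ell_j .$$

The old model is a linearization of the same function $\psi_j$ at some $v\in\mathcal X$. Hence $V_{\psi_j}(x,v)\le e+\lambda_j\rho^2\le17e/16$. The second inequality in (2), together with the two slope errors, gives

$$\|g\|\le\sqrt{17\lambda_je/8}+2\lambda_j\rho\le2\sqrt{\lambda_je}.$$

Since $\ell'(x)=\psi_j(x)$, the exchange changes $\sigma_j^*$ by $-e-\langle g,x^*-x\rangle$. It also moves $x$ by $-\rho^2g/\sigma_j$. The total change in $\Phi$ is

$$
-\frac{\langle g,x-x^*\rangle}{\sigma_j}+\frac{\rho^2\|g\|^2}{2\sigma_j^2}-\frac{e+\langle g,x^*-x\rangle}{\sigma_j}
=-\frac{e}{\sigma_j}+\frac{\rho^2\|g\|^2}{2\sigma_j^2}
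\le-\frac{e}{\sigma_j}\Big(1-\frac{2\lambda_j\rho^2}{\sigma_j}\Big)\le-\frac78 .
$$

There are at most $M$ resets, and $\Phi$ remains nonnegative. The number of exchanges is therefore at most $2(16Q/N+M\Lambda)=E$. ∎

We now show that Algorithm 2 maintains

$$\underline P\le P^*\le P(z)\le\underline P+W. \tag{8}$$

By (2) and (5), the initial models satisfy $\ell_j^0-L_jD^2/4\le\phi_j\le\ell_j^0+3L_jD^2/4$ on $\mathcal X$. Lemma 1 gives $h((L_j)_j)\le\Gamma^2$, so (8) holds initially.

If a call returns a point, Lemma 3 bounds its value by $\underline P+3W/4$. If a call fails, Lemma 4 gives $P^*>\underline P+W/4$. Both updates preserve (8), so the output is an $\epsilon$-solution.

Each call makes at most $M+E+1$ linearizations and $N+E+1$ tests. Both numbers are $\mathcal O(d_y\Lambda+\sqrt{Q\Lambda})$. The successive values of $Q$ are $4(4/3)^i$, $i=0,1,\dots$, and they stay below $4K^2$. Thus there are $\mathcal O(\log K)$ calls, each has $\Lambda=\mathcal O(\log K)$, and the values $\sqrt Q$ sum to $\mathcal O(K)$. Finally, a linearization costs at most $d_x+2$ queries and a test costs $d_y+1$. ∎

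**Remark 1.** Let $\phi_0=0$ and $L_j=L$ for all $j$, and take $\mathcal Y$ to be the probability simplex or its center. Theorem 1 then minimizes the maximum or the average of $d_y$ smooth convex functions with $\tilde{\mathcal O}(d_y+\sqrt{d_yLD^2/\epsilon})$ gradient estimates, deterministically. This does not contradict the deterministic lower bound in [7], which charges values and gradients equally. It shows that multiplying that bound by $d_x$ overestimates the zeroth-order complexity by a factor of up to about $\sqrt{d_y}$.

**Remark 2.** ZOLL stores $d_y+1$ gradients, and each projection is a convex program with known data. Its arithmetic cost per step is higher than that of ZOCEG. Theorem 1 concerns queries only.

## 4 Lower Bounds

In this section $\mathcal X$ is a Euclidean ball of diameter $D$. The set $\mathcal Y$ satisfies Assumption 2 and is *down-closed*: $0\le y'\le y\in\mathcal Y$ implies $y'\in\mathcal Y$. Put

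$$L=\max_j\bar y_jL_j,\qquad \kappa=LD^2/\epsilon\le K^2.$$

Translating and rescaling $x$ leaves $K$, $\kappa$ and $q_j$ unchanged. In the constructions and proofs we therefore take $\mathcal X$ to be the unit ball, so that $D=2$.

### 4.1 Instance Design

We use two families of instances.

The *affine family* accounts for the term $d_xd_y$. For orthonormal vectors $u_1,\dots,u_{d_y}$, let

$$
\phi_0=0,\qquad \phi_j(x)=\frac{4\epsilon}{d_y\hat y_j}\big(1+\sqrt{d_y}\,\langle u_j,x\rangle\big),\quad j\ge1. \tag{9}
$$

All these functions vanish at the unit vector $-d_y^{-1/2}\sum_{j\ge1}u_j$. Since $0\in\mathcal Y$, we have $P^*=0$.

The *chain family* accounts for the term $d_xK$. It places smoothed max-functions of the classical type [18] in orthogonal subspaces, as in the randomized construction of [7]. We will fix their directions one batch of queries at a time. The closest earlier bound is the single-function result of [10], and we claim no novelty for batching. Here the chain lengths follow $q_j$, and the offsets grow with $\|x\|$ so that unbounded queries are covered.

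For $\nu>0$ and a vector $\xi$ of any length, define

$$
H_\nu(\xi)=\max\Big\{\langle\pi,\xi\rangle-\tfrac\nu2\|\pi\|^2:\ \pi\ge0,\ \textstyle\sum_t\pi_t\le1\Big\}.
$$

This function is convex and nondecreasing. Its gradient is the maximizer $\pi$ and is $1/\nu$-Lipschitz. We need two further properties.

- **(H1)** $H_\nu(\xi)\ge\max\{0,\max_t\xi_t-\nu/2\}$, and $H_\nu(\xi)=0$ if $\xi\le0$.
- **(H2)** If $\xi_s\le\xi_t-\nu$, then $\pi_s=0$. Thus coordinate $s$ can be deleted without changing the value or the remaining entries of the gradient.

Property (H1) is immediate. For (H2), if $\pi_s>0$, then moving mass from $s$ to $t$ increases the objective at rate at least $\nu(1-\pi_t+\pi_s)>0$, a contradiction.

Let $T_j=\lfloor q_jK/40\rfloor$ and $T=\sum_jT_j$, and suppose that $T\ge1$. If $T_j=0$, set $\phi_j=0$. For the other indices, take vectors $u_{j,t}$, $1\le t\le2T_j$, that are orthonormal across all pairs $(j,t)$. With $w(x)=\sqrt{1+\|x\|^2}$, define

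$$
\begin{gathered}
\gamma_j=\frac1{4T_j\sqrt T},\qquad c_{j,t}=(2T_j+1-t)\gamma_j,\qquad \xi_{j,t}(x)=\langle u_{j,t},x\rangle+c_{j,t}w(x),\\
\phi_j(x)=\frac{L_j\gamma_j}{8}\,H_{\gamma_j/2}\big(\xi_{j,1}(x),\dots,\xi_{j,2T_j}(x)\big).
\end{gathered} \tag{10}
$$

The following lemma is proved in Appendix B.

**Lemma 5.** The functions (10) are nonnegative, satisfy Assumption 1, and have a common zero in $\mathcal X$. In particular, $P^*=0$. For every $y\in\mathcal Y$, the Lagrangian $f(\cdot,y)$ is $L$-smooth.

### 4.2 Finite-Sample Analysis

**Theorem 2.** Let $\mathcal X$ be a Euclidean ball, let $\mathcal Y$ be down-closed and satisfy Assumption 2, and fix $L_0,\dots,L_{d_y}>0$. Suppose that $K\ge2$ and

$$d_x\ge\max\{4d_y,\ \kappa K\log K\}. \tag{11}$$

For every deterministic algorithm making at most $d_x(d_y+K)/2560$ queries, there is an instance satisfying Assumption 1 on which the output is not an $\epsilon$-solution. The instance is feasible, and $f(\cdot,y)$ is $L$-smooth for all $y\in\mathcal Y$.

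**Proof of Theorem 2.** Since $T\ge K/40-2d_y$,

$$\max\{d_y,T\}\ge\frac{3d_y+T}{4}\ge\frac{d_y+K}{160}. \tag{12}$$

Put $n=\lfloor d_x/4\rfloor\ge d_x/8$. The algorithm makes at most $\frac n2\max\{d_y,T\}$ queries. Denote its output by $\hat x$.

*Case 1: $d_y\ge T$.* Use the affine family. Answer the first $n$ queries to $\phi_j$, $j\ge1$, with $4\epsilon/(d_y\hat y_j)$. Then choose $u_j$ orthogonal to those query points and to the vectors already chosen, and answer later queries by (9).

At termination, at least $d_y/2$ vectors remain unchosen. Choose each of them orthogonal to its own query points, to $\hat x$, and to all earlier vectors. These choices are possible because $n+d_y<d_x$.

The resulting instance agrees with every answer. Let $y$ equal $\hat y$ on the indices chosen at termination and zero elsewhere. Down-closedness gives $y\in\mathcal Y$, so $P(\hat x)\ge f(\hat x,y)\ge2\epsilon$.

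*Case 2: $T>d_y$.* Use the chain family. For each $j$ with $T_j\ge1$, divide the queries to $\phi_j$ into consecutive batches of size $n$. During batch $t\le2T_j$, the vectors $u_{j,1},\dots,u_{j,t-1}$ are already fixed. Answer a query $x$ with

$$
\frac{L_j\gamma_j}{8}H_{\gamma_j/2}\big(\xi_{j,1}(x),\dots,\xi_{j,t-1}(x),\,c_{j,t}w(x)\big). \tag{13}
$$

When the batch ends, choose a unit vector $u_{j,t}$ with two properties:

- (a) It is orthogonal to the points of this batch and to all vectors previously chosen for any function.
- (b) It satisfies $\langle u_{j,t},x\rangle\le\gamma_j\|x\|/2$ for every point $x$ in an earlier batch of $\phi_j$.

After batch $2T_j$, answer by (10). At termination, add $\hat x$ to the current, incomplete batch of each function, and regard later batches as empty. Choose all remaining vectors in order, subject to (a) and (b).

We first check that these vectors exist. Since $q_j^2K^2=\hat y_jL_jD^2/\epsilon\le\kappa$, we have $T_j^2\le\kappa/1600$. In particular $\kappa\ge1600$. Also $T\le K/40$, so

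$$\gamma_j^2\ge\frac{4000}{\kappa K},\qquad 2T\le\frac{d_x}{4}.$$

Condition (a) therefore leaves a subspace of dimension $k\ge d_x/2$. A uniformly random unit vector $u$ in that subspace satisfies

$$\Pr\big(\langle u,x\rangle>\beta\|x\|\big)\le e^{-k\beta^2/2}$$

for each fixed $x$ and $0<\beta<1$ [19, Lemma 2.2].

Write $d_x=\kappa K\zeta$, where $\zeta\ge\log K$ by (11). Condition (b) involves at most $2T_jn\le d_xK\le K^4\zeta\le e^{5\zeta}$ points. Each of its inequalities fails with probability at most $e^{-d_x\gamma_j^2/16}\le e^{-250\zeta}$. By the union bound, a suitable vector exists.

Next we check that the final instance agrees with the answers. Let $x$ belong to batch $t\le 2T_j$ of $\phi_j$. By (a), $\xi_{j,t}(x)=c_{j,t}w(x)$. For $s>t$, condition (b) gives

$$\xi_{j,s}(x)\le\tfrac12\gamma_j\|x\|+(c_{j,t}-\gamma_j)w(x)\le\xi_{j,t}(x)-\gamma_j/2 .$$

By (H2), the answer (13) equals $\phi_j(x)$.

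Finally, call an index $j$ with $T_j\ge1$ *unfinished* if it received fewer than $nT_j$ queries. There were at most $nT/2$ queries, so the numbers $T_j$ of the unfinished indices sum to at least $T/2$. For such an index, $\hat x$ belongs to a batch $t\le T_j$. Thus $\xi_{j,t}(\hat x)\ge(T_j+1)\gamma_j$, and (H1) gives $\phi_j(\hat x)\ge L_jT_j\gamma_j^2/8$.

Since $D=2$, we have $\hat y_jL_j=q_j^2K^2\epsilon/4\ge400T_j^2\epsilon$. Hence

$$
\hat y_j\phi_j(\hat x)\ge\frac{\hat y_jL_j}{128T_jT}\ge\frac{3\epsilon T_j}{T}. \tag{14}
$$

All other functions are nonnegative, so $P(\hat x)\ge f(\hat x,\hat y)\ge3\epsilon/2$. As $P^*=0$, the output is not an $\epsilon$-solution. ∎

The bounds in [1] are stated through a single smoothness constant for the Lagrangian. Our theorems then take the following form.

**Corollary 1.** Let $\mathcal Y=\{y\ge0:\|y\|_p\le B\}$ with $1\le p\le\infty$ and $B>0$. Let $\mathcal X$ be a Euclidean ball of diameter $D$, and let $0<\epsilon\le LD^2$. Consider all convex differentiable $\phi_0,\dots,\phi_{d_y}$ such that $f(\cdot,y)$ is $L$-smooth on $\mathbb R^{d_x}$ for every $y\in\mathcal Y$. Put

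$$K=\big(1+d_y^{\,1-1/(2p)}\big)\sqrt{LD^2/\epsilon}.$$

If (11) holds, the deterministic query complexity of finding an $\epsilon$-solution is

$$\Omega\big(d_x(d_y+K)\big)\qquad\text{and}\qquad\mathcal O\big(d_x(d_y\log^2K+K\sqrt{\log K})\big).$$

**Proof of Corollary 1.** Take $y=0$ and $y=Be_j$. Since every $V_{\phi_j}$ is nonnegative, (2) shows that Assumption 1 holds with $L_0=L$ and $L_j=L/B$ for $j\ge1$. By concavity and symmetry, the maximum in (4) is attained at $y_j=Bd_y^{-1/p}$, which gives the stated $K$. Theorem 1 gives the upper bound. The instances of Theorem 2 belong to this class, which gives the lower bound. ∎

The Euclidean constraint violation used in [1] corresponds to $p=2$, where the exponent of $d_y$ is $3/4$. For $p=1$ it is $1/2$. For a box it is $1$, so under (11) no deterministic method improves on the product $d_xd_y\epsilon^{-1/2}$ in that case.

**Remark 3.** Let $p=2$, $B\ge D$ and $\epsilon\le LD^2/8$. The hard instances then also satisfy the joint smoothness assumption of [1], with constant $2L$. Indeed, on the unit ball (10) has $\|\nabla\phi_j\|\le L_j\gamma_j/4$ and $\sum_j\gamma_j^2\le1/16$. After rescaling, the constraint Jacobian has norm at most $LD/(32B)$ for (10), and $8\epsilon/(BD)$ for (9). Both are at most $L$.

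If exact individual gradients are available, ZOLL can use them in place of finite differences. It then makes $\tilde{\mathcal O}(d_y+K)$ gradient queries, and its total number of queries does not depend on $d_x$. Randomization cannot improve this gradient count beyond logarithms. The proof is in Appendix C.

**Theorem 3.** Let $\mathcal X$, $\mathcal Y$, $L_j$ and $K$ be as in Theorem 2. Consider a measurable randomized algorithm that may request $\phi_j(x)$ or $\nabla\phi_j(x)$. Suppose that it makes at most $S$ requests, of which at most $(d_y+K)/320$ are gradient requests. If $d_x$ exceeds a universal polynomial in $d_y$, $K$ and $S$, then on some instance satisfying Assumption 1 it fails to return an $\epsilon$-solution with probability at least $2/3$.

## 5 Conclusions

We studied smooth convex programs in which every evaluation of an objective or constraint is charged separately. On a high-dimensional ball with a down-closed multiplier set, the deterministic complexity is

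$$\tilde\Theta\Big(d_x\Big(d_y+\frac{D}{\sqrt\epsilon}\max_{y\in\mathcal Y}\sum_j\sqrt{y_jL_j}\Big)\Big).$$

For Euclidean multipliers, the ZOCEG bound $d_xd_y\epsilon^{-1}$ can thus be lowered to $d_x(d_y+d_y^{3/4}\epsilon^{-1/2})$ up to logarithms, and deterministic methods cannot lower it further.

Three questions are not settled here: 1) whether randomized algorithms can use fewer values, since Theorem 3 bounds only their gradients; 2) whether the logarithms can be removed and the dimension condition (11) weakened; 3) whether the same query bound can be reached with steps as cheap as those of extra-gradient.

# Appendices

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** Averaging points that attain the numbers $\bar y_j$ gives a point of $\mathcal Y$ with positive entries. Suppose that $\hat y$ has a zero entry, and move a fraction $t$ of the way toward that point. The objective in (4) gains order $\sqrt t$ in the zero entry and loses only $\mathcal O(t)$ elsewhere. This contradicts optimality for small $t$. Hence all $q_j$ are positive, and they sum to one by definition.

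The first-order optimality condition at $\hat y$ gives

$$\sum_jy_j\sqrt{L_j/\hat y_j}\le\sum_j\sqrt{\hat y_jL_j}=\Gamma\qquad\text{for all }y\in\mathcal Y.$$

Multiplying by $\Gamma$ and using $L_j/q_j=\Gamma\sqrt{L_j/\hat y_j}$ proves the last claim. ∎

**Proof of Lemma 2.** Convexity is immediate from (7). The gradient is $\nabla\psi_j(x)=\nabla\phi_j(\bar x_a+\alpha(x-\bar x_a))$. It is $\alpha L_j$-Lipschitz, and $\alpha\le\min\{1,1/(q_jN)\}$.

The difference quotient in (7) is nondecreasing in $\alpha$. Therefore $\psi_j$ lies between the tangent of $\phi_j$ at $\bar x_a$ and $\phi_j$ itself. By (2), that tangent is at least $\phi_j-L_jD^2/2$ on $\mathcal X$.

Let $\tilde x$ be the average of $x_{a+1},\dots,x_b$. Then $\bar x_b=\bar x_a+\alpha(\tilde x-\bar x_a)$. Jensen's inequality gives

$$\sum_{t=a+1}^b\psi_j(x_t)\ge(b-a)\psi_j(\tilde x)=(N+b)\phi_j(\bar x_b)-(N+a)\phi_j(\bar x_a).\qquad∎$$

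## B Proof of Lemma 5

Each $\xi_{j,t}$ is convex, and $H_\nu$ is convex, nondecreasing and nonnegative. Hence each $\phi_j$ is convex and nonnegative.

For $T_j\ge1$, let $U_j$ have columns $u_{j,t}$, and let $c_j=(c_{j,t})_t$. Then

$$\|c_j\|^2\le8T_j^3\gamma_j^2=\frac{T_j}{2T}.$$

The point $x^*=-\sqrt2\sum_jU_jc_j$ therefore has norm at most one, so $w(x^*)\le\sqrt2$. It follows that $\xi_{j,t}(x^*)\le0$ for all $j,t$. By (H1), every function vanishes at $x^*$.

The function $w$ is $1$-Lipschitz and $1$-smooth. Let $\pi=\nabla H_{\gamma_j/2}(\xi_j(x))$, so that $0\le\langle\pi,c_j\rangle\le2T_j\gamma_j$. The smoothness of $H_{\gamma_j/2}$ gives

$$
\begin{aligned}
\frac4{L_j}V_{\phi_j}(x+v,x)
&\le\tfrac12\|\xi_j(x+v)-\xi_j(x)\|^2+\tfrac12\gamma_j\langle\pi,c_j\rangle V_w(x+v,x)\\
&\le\|U_j^\top v\|^2+\big(\|c_j\|^2+\tfrac12T_j\gamma_j^2\big)\|v\|^2\\
&\le\|U_j^\top v\|^2+\frac{T_j}{T}\|v\|^2 .
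\end{aligned}
$$

Summing over $j$ and using orthonormality yields

$$\sum_j\frac{V_{\phi_j}(x+v,x)}{L_j}\le\tfrac12\|v\|^2 .$$

Every summand is nonnegative, so (2) shows that $\phi_j$ is $L_j$-smooth. Since $y_jL_j\le L$ for $y\in\mathcal Y$, the same inequality shows that $f(\cdot,y)$ is $L$-smooth. ∎

## C Proof of Theorem 3

By (12), there are at most $\frac12\max\{d_y,T\}$ gradient requests. Use the affine family if $d_y\ge T$, and the chain family otherwise. Either family has at most $d_y+K$ hidden vectors. Give each vector its own set of $k=\lfloor d_x/(d_y+K)\rfloor$ coordinates, and draw the vectors independently and uniformly from the corresponding unit spheres.

We first run the algorithm with an auxiliary oracle.

- In the affine family it gives true answers. The vector $u_j$ is *exposed* by the first gradient request to $\phi_j$.
- In the chain family, a request to $\phi_j$ that follows exactly $t-1$ gradient requests to $\phi_j$ is answered using only the first $\min\{t,2T_j\}$ coordinates in (10). The vector $u_{j,t}$ is *exposed* by the $t$th gradient request to $\phi_j$.

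Fix a hidden vector $u$, and condition on the algorithm's seed and on all other hidden vectors. Before $u$ is exposed, the answers depend on it only through its inner products with query points. Consider the points submitted up to and including the exposing request, together with the output if $u$ is never exposed. There are at most $S+1$ of them.

Restrict these points to the coordinates of $u$ and apply Gram–Schmidt in order. Each resulting basis vector is determined by the inner products of $u$ with the earlier ones. By rotation invariance, these inner products are distributed as the leading coordinates of a uniform unit vector. The projection of $u$ onto the span therefore has expected squared norm at most $(S+1)/k$.

Put $\beta=1/(4\sqrt{d_y})$ in the affine case and $\beta=\min_j\gamma_j/8$ in the chain case. In both cases $\beta^{-2}$ is bounded by a polynomial in $d_y$ and $K$. By Markov's inequality and a union bound, all the pairs $(u,x)$ just described satisfy

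$$|\langle u,x\rangle|\le\beta\|x\|,$$

except with probability at most $(d_y+K)(S+1)/(k\beta^2)$. This is at most $1/3$ once $d_x$ exceeds a suitable polynomial. We now work on the event that all these inequalities hold.

In the affine case, at least $d_y/2$ vectors are never exposed. Each corresponding constraint has $\hat y_j\phi_j(\hat x)\ge3\epsilon/d_y$. Down-closedness gives $P(\hat x)\ge3\epsilon/2$.

In the chain case, consider a request answered using the first $t$ coordinates. For every $s>t$,

$$\xi_{j,s}(x)-\xi_{j,t}(x)\le\tfrac14\gamma_j\|x\|-\gamma_jw(x)\le-\tfrac34\gamma_j .$$

By (H2), the auxiliary value or gradient is the true one. The auxiliary and true runs therefore coincide.

The indices with fewer than $T_j$ gradient requests have numbers $T_j$ summing to at least $T/2$. Each has an unexposed vector $u_{j,t}$ with $t\le T_j$, and so $\xi_{j,t}(\hat x)\ge(T_j+7/8)\gamma_j$. Property (H1) again gives (14), and hence $P(\hat x)\ge3\epsilon/2$.

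The algorithm thus fails with probability at least $2/3$ over its seed and the random instance. By averaging, it fails with at least that probability on some fixed instance. ∎
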